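# A horizon-optimal reduction from reinforcement learning to KWIK online regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Littman proposed solving reinforcement learning (RL) with value function approximation by calling a KWIK online regression algorithm as a black box. If that algorithm needs $D/\alpha^2$ labels for accuracy $\alpha$, their stated sample complexity of exploration is of order $DH^9/\epsilon^3$ for horizon $H$. We give a model-free, polynomial-time reduction with sample complexity $\tilde O(D^{7/2}H^3/\epsilon^2)$ for every $\epsilon\le H$. The exponents of $H$ and $\epsilon$ are optimal, and there is no lower-order term. The same bound holds for discounted problems without resets, with $H=1/(1-\gamma)$. The base algorithm has to be correct only on realizable targets, while its function class must contain the backups of bounded functions and their multiples. We also show that the original reduction can converge to a suboptimal policy when transitions are stochastic.

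**Keywords** Reinforcement learning · Exploration · PAC-MDP · KWIK · Online regression · Variance reduction

**Mathematics Subject Classification** 68T05

## 1 Introduction

An agent in an unknown Markov decision process (MDP) must act suboptimally for a while in order to learn. The *sample complexity of exploration* [9] counts how often it falls more than $\epsilon$ short of optimal. In a large MDP the agent must also generalize across states. It is attractive to leave this task to a supervised learner, and then to ask how much the sequential nature of the problem adds to that learner's cost.

Li and Littman [11] studied this question for KWIK ("Knows What It Knows") regression, in which a learner either predicts accurately or abstains. Let $\zeta(\alpha)$ bound the number of abstentions at accuracy $\alpha$. Their main theorem states that the algorithm REKWIRE is $\epsilon$-optimal in all but
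$$\tilde O\big((H^3/\epsilon)\,\zeta(\epsilon/H^3)\big)$$
episodes, provided its regression targets are within $O(\epsilon/H^3)$ of the function class. They ask for a more efficient reduction, and for a direct reduction from discounted RL. Two other difficulties remain. Their base learner must not amplify approximation error, and they note that such a learner need not exist. Moreover, REKWIRE selects training examples according to the next state, which biases its labels. Section 4 shows that the theorem fails as stated for this reason.

The main contribution of this paper is a reduction, KWIK-Drop, that answers both questions (Theorem 3). Given any base learner with $\zeta(\alpha)=\tilde O(D/\alpha^2)$ on realizable targets, it is $\epsilon$-optimal in all but
$$\tilde O\big(D^{7/2}H^3/\epsilon^2\big)$$
episodes of a finite-horizon MDP, or timesteps of a discounted MDP. The bound holds for all $\epsilon\le H$, and its dependence on $H$ and $\epsilon$ cannot be improved even for finite MDPs. Earlier algorithms for general function classes attain this dependence only for small $\epsilon$, in the episodic setting, and with specific estimators (Section 5). There are two costs. The bound is not linear in $D$, and the class must contain the backups of all bounded functions, which is a stronger closure condition than that of [11].

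The reduction has three parts. First, an ordinary KWIK learner is converted into one whose error is small for rare events. Second, the agent learns how much its optimistic value function has *dropped* between two of its versions, by regressing on the digits of that drop. Third, the versions are paired along a binary tree, so that an entropy argument bounds the total fluctuation of all drops in use.

Section 2 defines the regression problem and carries out the conversion. Section 3 gives the reduction and its analysis. Section 4 contains the counterexample to REKWIRE, Section 5 discusses related work, and Section 6 concludes. Supporting lemmas are proved in the appendix.

## 2 KWIK online regression

All sets and functions are assumed measurable. A *dyadic* number is an integer power of two, and $\eta\le 1/2$ denotes a dyadic precision parameter. The notation $\tilde O$ hides polylogarithmic factors, including those in $1/\delta$.

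**Definition 1** A *KWIK learner* on a set $X$ holds a predictor $\hat f:X\to\mathbb R\cup\{\perp\}$. In each round it receives an input $x$, which may depend on the entire past. If $\hat f(x)=\perp$, it *abstains*, receives a label $y\in[-1,1]$, and may change its predictor. Otherwise the predictor is unchanged. A run has *target* $f$ if each label has conditional mean $f(x)$ given the past and the input $x$.

**Definition 2** A learner is *admissible* for a class $\mathcal F$ of real functions, with sample complexity $\zeta(\alpha,\delta)$, if the following holds for all parameters $\alpha,\delta\in(0,1]$. In every run with target $f\in\mathcal F$, with probability at least $1-\delta$,

- it abstains at most $\zeta(\alpha,\delta)$ times, and
- each of its predictors satisfies $|\hat f(x)-f(x)|\le\alpha$ wherever $\hat f(x)\ne\perp$.

It is *tolerant* if the same holds, with error $\alpha+\xi$, for every target within uniform distance $\xi$ of a member of $\mathcal F$.

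The reduction in [11] assumes a tolerant learner. Our main result needs only an admissible one.

**Assumption 1** The base algorithm $\mathcal A_0$ is deterministic and admissible for $\mathcal F$. Its sample complexity $\zeta\ge1$ and its time per round are polynomial in $1/\alpha$ and $\log(1/\delta)$.

For a deterministic learner, accuracy at all inputs is no stronger than accuracy at the inputs presented, since an adversary could present any input at which the predictor is wrong.

The reduction uses learners that are as accurate at $x$ as an average of $n$ independent labels at $x$ would be.

**Definition 3** Let $\mathcal P$ be a class of functions $X\to[0,1]$. A possibly randomized learner for labels in $\{0,1\}$ is a *relative learner* for $\mathcal P$, with *cost* $R\ge1$ and failure probability $\delta$, if the following holds for every dyadic parameter $n\in[1,\eta^{-2}]$. In every run with target $\mu\in\mathcal P$, with probability at least $1-\delta$, it abstains at most $Rn$ times and each of its predictors satisfies
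$$|\hat f(x)-\mu(x)|\le\sqrt{\mu(x)/n}+1/n+\eta\qquad\text{wherever }\hat f(x)\ne\perp. \tag{1}$$

Say that $\mathcal F$ *contains the multiples* of $\mu$ if, for each $\lambda\in[0,\eta^{-2}]$, some $f\in\mathcal F$ agrees with $\lambda\mu$ wherever $\lambda\mu\le1$.

**Proposition 1** *Let $\Lambda=(2\log_2(1/\eta)+2)^2$ and $\delta'=(\delta/(3\Lambda))^2$.*

I. *Suppose $\mathcal F$ contains the multiples of every $\mu\in\mathcal P$, and $\zeta(\alpha,\delta')\le D/\alpha^2$ for $\eta^2/10\le\alpha\le1$. Then $\mathcal A_0$ yields a relative learner for $\mathcal P$ with failure probability $\delta$ and cost $O\big((D^{3/2}+\log(1/\delta'))\log(1/\eta)\big)$.*

II. *Suppose $\mathcal A_0$ is tolerant and every $\mu\in\mathcal P$ is within $\eta/8$ of a member of $\mathcal F$. Then $\mathcal A_0$ yields a relative learner with failure probability $\delta$ and cost $\sup_{\eta/8\le\alpha\le1}\alpha\,\zeta(\alpha,\delta)$.*

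*Proof* For part II, run $\mathcal A_0$ with $\alpha=\max\{1/n,\eta/8\}$.

For part I, we build predictors $p_1,p_2,p_4,\dots$, up to the requested parameter, satisfying
$$|p_n-\mu|\le\sqrt{\mu/n}+1/n \tag{2}$$
wherever they do not abstain. Let $p_1\equiv0$. If $p_n(x)=\perp$, let $p_{2n}(x)=\perp$. Otherwise put $p=p_n(x)$, let $u$ be the least dyadic number with $u\ge p+1/n$, and set
$$\sigma=\sqrt{u/n},\qquad q=\min\{1,100\sqrt D\,u\},\qquad\alpha=\sigma/(10q).$$
For each pair $(n,u)$ we keep a copy of $\mathcal A_0$ with parameters $\alpha,\delta'$. There are at most $\Lambda$ copies. If this copy abstains at $x$, so does $p_{2n}$. Otherwise $p_{2n}(x)$ is $2q$ times its prediction, clipped to $[0,1]$.

When the last predictor abstains, the example $(x,y)$ is routed to the copy that caused the abstention. It is kept if $y=1$. If $y=0$, it is kept with probability $\pi=(q-p)/(1-p)$, where $\pi=1$ if $q=1$. A kept example is given to the copy with a random label in $\{-1,1\}$ of mean $y/2$.

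Judge each copy against a member of $\mathcal F$ representing the multiple $\mu/(2q)$, and stop the run when some copy first violates Definition 2. Until then (2) holds by induction on $n$. Indeed, writing $\mu=\mu(x)$, inequality (2) gives
$$\mu\le3u,\qquad u\le5(\mu+1/n),\qquad|p-\mu|\le3\sigma\le3u.$$
Thus $\mu/(2q)\le1/2$, and
$$|p_{2n}(x)-\mu|\le2q\alpha=\sigma/5\le\tfrac12\big(\sqrt{\mu/n}+1/n\big).$$

A routed example is kept with probability
$$\bar q=\mu+(1-\mu)\pi=q+(\mu-p)(1-\pi)\ge q/2,$$
and its label then has mean $\mu/(2\bar q)\le1/2$. If $q=1$, this is exactly the intended target. Otherwise the bias is
$$\frac{\mu|\bar q-q|}{2\bar qq}\le\frac{9u\sigma}{q^2}=\frac{90\,\alpha u}{q}\le\frac{\alpha}{\sqrt D}.$$
By Lemma 1, each copy therefore fails with probability at most $2\sqrt{\delta'}$.

A copy that does not fail receives at most $D/\alpha^2$ examples. By the multiplicative Chernoff bound, except with probability $\delta'$, the number routed to it is
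$$O\big(q^{-1}(D/\alpha^2+\log(1/\delta'))\big)=O\big((D^{3/2}+\log(1/\delta'))\,n\big).$$
Here we used $1/(q\alpha^2)=100qn/u\le10^4\sqrt D\,n$ and $1/q\le n$. Sum over the $O(\log(1/\eta))$ values of $u$ and the geometrically increasing values of $n$. The total failure probability is at most $3\Lambda\sqrt{\delta'}=\delta$. □

## 3 Model-free reinforcement learning from value drops

We first fix a model that covers finite-horizon and discounted problems together. We then reduce it to relative learning, and finally apply Proposition 1.

### 3.1 Preliminaries

Let $S$ be a state space, $A$ a finite action set, and $X=S\times A$. At step $t$ the agent chooses $a_t$ in state $s_t$. It observes an *outcome* $o_t=(r_t,\gamma_t,s_{t+1})$ drawn from an unknown law $P_{x_t}$, where $x_t=(s_t,a_t)$. Outcomes satisfy
$$r,\gamma\ge0,\qquad r+\gamma\le1,\qquad\gamma\le1-1/H.$$
For a function $g$ of the outcome, $\mathbf E_xg$ is its mean under $P_x$. We call $x\mapsto\mathbf E_xg$ the *backup* of $g$.

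Put $\Gamma_{t,i}=\gamma_t\cdots\gamma_{i-1}$, with $\Gamma_{t,t}=1$. Let $\mathbf E_t$ denote expectation given everything that precedes the draw of $o_t$. The agent's value at step $t$ is
$$V^{\mathcal A}_t=\mathbf E_t\sum_{i\ge t}\Gamma_{t,i}r_i\in[0,1].$$
The optimal value satisfies $V^*(s)=\max_a\mathbf E_{(s,a)}[r+\gamma V^*(s')]$. Performance is measured at certain steps, called *checkpoints*.

- In a discounted MDP, $\gamma$ is constant, $H=1/(1-\gamma)$, and $r$ is $1-\gamma$ times the usual reward in $[0,1]$. Every step is a checkpoint, and we put $\kappa=H$.
- In an $H$-horizon MDP, the stage $h$ is part of the state. At stage $h$ we take $\gamma=1-1/(H-h+1)$ and scale the reward by $1-\gamma$. After stage $H$, where $\gamma=0$, the next state is a new start state. The checkpoints are the first steps of episodes, and we put $\kappa=1$.

In both cases, values at checkpoints are the usual values divided by $H$, and
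$$\sum_{\text{checkpoints }t\le i}\Gamma_{t,i}\le\kappa\qquad\text{for all }i. \tag{3}$$
The *sample complexity of exploration* at accuracy $\epsilon\in(0,H]$ is the number of checkpoints at which $V^*(s_t)-V_t^{\mathcal A}>\epsilon_0$, where $\epsilon_0=\epsilon/H$.

We allow $X$ to be divided into finitely many known *cells*, such as the stages, with separate learners in each. The analysis uses one more parameter of a cell. Lemma 2 bounds it in terms of $\zeta$.

**Definition 4** A number $w\ge1$ is a *spanning bound* for a cell if every finite sequence $x_1,\dots,x_m$ in the cell has weights $\omega_j\ge0$ with $\sum_j\omega_j\le w$ such that, for all $k$ and all $[0,1]$-valued $g$,
$$\mathbf E_{x_k}g\le\eta/2+\sum_{j\le k}\omega_j\mathbf E_{x_j}g.$$

In Section 3.2 we suppose that cell $i$ has a spanning bound $w_i$. We also suppose that it has a relative learner, with cost $R_i$ and failure probability $\delta_0$, for the functions $x\mapsto P_x(B)$, where $B$ ranges over events. Put
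$$N=\sum_iw_i^2R_i.$$

### 3.2 PAC-MDP reinforcement learning with relative learners

The algorithm creates action-value functions $1\equiv Q_1\ge Q_2\ge\cdots\ge0$. Let $V_k(s)=\max_aQ_k(s,a)$, and define functions of the outcome by
$$Y_0\equiv1,\qquad Y_k(r,\gamma,s')=r+\gamma V_k(s')\quad(k\ge1).$$
These also decrease with $k$. For $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit cleared. The $j$th *drop* is $\Delta_j=Y_{j^-}-Y_j\in[0,1]$. If $\operatorname{path}(k)$ denotes the set of positive terms of $k,k^-,(k^-)^-,\dots$, then
$$Y_k=1-\sum_{j\in\operatorname{path}(k)}\Delta_j. \tag{4}$$

For each index $j$, each cell, and each dyadic $n\in[1,\eta^{-2}]$, the algorithm keeps a *bank* of relative learners with parameter $n$. The bank has one learner for each dyadic $b\in[\eta,1/2]$ and each $I\subseteq\{0,\dots,7\}$. That learner's label is the indicator of
$$\lfloor\Delta_j(o)/b\rfloor\bmod8\in I. \tag{5}$$
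This event is fixed when the bank is created, so the learner's target never changes.

A bank abstains at $x$ if any of its learners does. Otherwise formula (12) of Lemma 4 turns its predictions into a lower estimate of $\mathbf E_x\Delta_j$. Let $\hat\Delta_j(x)$ be the maximum of zero and the estimates from the non-abstaining banks of index $j$ in the cell of $x$.

---

**Algorithm 1** KWIK-Drop, with parameters $\theta,\eta,L,\delta_0$

1. Set $k\leftarrow1$ and $Q_1\equiv1$. Create the banks of index 1.
2. For $t=1,2,\dots$:
   1. Observe $s_t$, choose $a_t\in\arg\max_aQ_k(s_t,a)$, and put $x_t=(s_t,a_t)$.
   2. Let $U=1-\sum_{j\in\operatorname{path}(k)}\hat\Delta_j$, using the current predictors.
   3. If $U(x_t)<Q_k(x_t)-\theta$ and $k<2^L-1$, perform an *update*: store the current predictors, define $Q_{k+1}=\max\{0,\min\{Q_k,U\}\}$, increase $k$ by one, and create the banks of the new index.
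   4. Take $a_t$ and observe $o_t$. Give its label to every learner in the cell of $x_t$ that abstains at $x_t$.

---

Evaluating $Q_k$ requires only queries to stored predictors. Each step therefore takes a number of learner calls and arithmetic operations polynomial in $|A|$, $2^L$ and $1/\eta$. For a sufficiently large absolute constant $C_0$, we require
$$C_0L^2\eta\le\theta\le1,\qquad2^L\ge3+C_0L^5N/\eta^2. \tag{6}$$
In particular $2^L\ge\eta^{-2}$, so $b$ and $n$ each take $O(L)$ values.

Let $k_t$ be the index at the start of step $t$. Note that $k_{t+1}$ is determined before $o_t$ is drawn. The *residual* at step $t$ is
$$\rho_t=Q_{k_t}(x_t)-\mathbf E_{x_t}Y_{k_{t+1}}.$$
For $0\le\ell\le L$ write $k^{(\ell)}=2^\ell\lfloor k/2^\ell\rfloor$. With $k=k_{t+1}$, define
$$Z_t^\ell=Y_{k^{(\ell)}}-Y_k,\qquad m_t^\ell=\mathbf E_{x_t}Z_t^\ell,\qquad e_t^\ell=\mathbf E_{x_t}\frac{(Z_t^\ell-m_t^\ell)^2}{Z_t^\ell+m_t^\ell+\eta}.$$
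The *fluctuation* at step $t$ is $e_t=\max_\ell e_t^\ell\in[0,1]$. Call step $t$ *good* if no learner has violated Definition 3 before $o_t$ is drawn.

**Theorem 1** *Under (6), the following hold on every run.*

I. *At a good step $t$, we have $Q_k(x)\ge\mathbf E_xY_k$ for all $x$ and all $1\le k\le k_{t+1}$. Hence $V_k\ge V^*$ and $\rho_t\ge0$.*

II. *For $\eta\le\beta\le e\le1$, at most $C_0L^5Ne/\beta^2$ good steps satisfy both $e_t\le e$ and $\rho_t>\theta+C_0L^2\beta$.*

*Proof* At a good step with current index $k$, Lemma 4 and (4) give $U(x)\ge\mathbf E_xY_k$. By induction, $Q_{k+1}(x)\ge\mathbf E_xY_k\ge\mathbf E_xY_{k+1}$. Thus $V_k$ dominates its Bellman update, and so $V_k\ge V^*$. This proves part I.

For part II, fix a cell with parameters $w,R$. Let $\mathcal T$ be the set of good steps in this cell with $e_t\le e$. Two steps lie in the same *$\ell$-block* if they have the same value of $k_{t+1}^{(\ell)}$. For steps in distinct $\ell$-blocks, the functions $Z_t^\ell$ are decrements of $(Y_k)$ over disjoint intervals, so their sum is at most 1.

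*Step 1: few blocks have a large mean.* Choose one step from each block in question and apply Lemma 3 with $M=1$. For $q\ge\eta$ this gives
$$\#\{\ell\text{-blocks containing some }t\in\mathcal T\text{ with }m_t^\ell\ge q\}\le4w/q. \tag{7}$$

*Step 2: few blocks have a large tail.* Let $b\in[2\eta,1]$ and $q\ge\eta$. We claim that $O(Lw^2e/(bq))$ $\ell$-blocks contain a step $t\in\mathcal T$ with
$$m_t^\ell\le b/2\qquad\text{and}\qquad\mathbf E_{x_t}(Z_t^\ell-b)_+\ge q.$$
Choose one such step per block. For each, let $\ell'\ge\ell$ be the largest level with $m_t^{\ell'}\le b/2$. If $z>b$ and $0\le m\le b/2$, then $(z-m)^2/(z+m+\eta)\ge z/8$. Since $Z_t^{\ell'}\ge Z_t^\ell$, it follows that
$$q\le\mathbf E_{x_t}(Z_t^{\ell'}-b)_+\le8e. \tag{8}$$

Group the chosen steps by $\ell'$ and by their $\ell'$-block. If $\ell'<L$, the enclosing $(\ell'+1)$-block is counted by (7) with threshold $b/2$. So there are $O(Lw/b)$ groups.

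If $t_1<t_2<\cdots$ form one group, then $\sum_{i<j}Z_{t_i}^\ell\le Z_{t_j}^{\ell'}$. The function $z\mapsto(z-b)_+$ is superadditive on $[0,\infty)$, so (8) gives
$$\sum_{i<j}\mathbf E_{x_{t_j}}(Z_{t_i}^\ell-b)_+\le8e.$$
Lemma 3, applied in reverse order, bounds the size of the group by $2w(1+8e/q)\le32we/q$. This proves the claim.

*Step 3: the precision needed at each step.* For $n\in\{0,1,2,4,\dots,\eta^{-2}\}$, call $(t,\ell)$ *$n$-calm* if

- $m_t^\ell\le\max\{\beta,n\beta^2/e\}$, and
- $\mathbf E_{x_t}(Z_t^\ell-b)_+\le\max\{\beta,n\beta^2/b\}$ for every dyadic $b\in[2\eta,1]$ with $b\ge2m_t^\ell$.

This property persists as $n$ grows, and it always holds for $n=\eta^{-2}$. For $n=0$ it is equivalent to $m_t^\ell\le\beta$. Let $n_t^\ell$ be the least $n$ for which it holds. If $n_t^\ell=n\ge2$, the pair is not $(n/2)$-calm. If $n_t^\ell=1$, then $m_t^\ell>\beta$. Steps 1 and 2, together with $e\ge\beta$, therefore give, for $n\ge1$,
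$$\#\{\ell\text{-blocks containing some }t\in\mathcal T\text{ with }n_t^\ell=n\}=O\Big(\frac{L^2w^2e}{n\beta^2}\Big). \tag{9}$$

Let $\psi_\tau(z)=\min\{z^2/\tau,|z|\}$. Suppose $(t,\ell)$ is $n$-calm with $n\ge1$, and put $\tau=n\beta$. We claim that some $c\in[0,\min\{1,\tau\}]$ satisfies
$$\mathbf E_{x_t}\psi_\tau(Z_t^\ell-c)=O(L\beta). \tag{10}$$
Omit the indices. If $m\le\beta$, take $c=0$. Otherwise $\beta<m\le\tau\beta/e\le\tau$, and we take $c=m$. Let $b_0$ be the dyadic number in $[2m,4m)$. On $\{Z\le2b_0\}$ we have $Z+m+\eta\le10m$, so this event contributes at most $10me/\tau\le10\beta$. On $\{2b<Z\le4b\}$, for dyadic $b\ge b_0$, we have
$$\psi_\tau(Z-m)\le\psi_\tau(Z)\le8(Z-b)\min\{1,b/\tau\}.$$
By calmness, each of these $O(L)$ events contributes at most $8\beta$. This proves (10).

*Step 4: the banks needed at each step.* Let $t\in\mathcal T$ and $k=k_{t+1}$. Each $j\in\operatorname{path}(k)$ equals $k^{(\ell)}$ for a level $\ell$ at which $k$ has binary digit 1, and then $\Delta_j=Z_t^{\ell+1}-Z_t^\ell$. Put $n=\max\{n_t^\ell,n_t^{\ell+1}\}$. If $n=0$, then $\mathbf E_{x_t}\Delta_j\le\beta$. Otherwise call the bank $(j,n)$ of this cell *required* at step $t$.

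For a required bank, let $c'$ and $c''$ be the centers given by (10) at levels $\ell+1$ and $\ell$, and put $c=(c'-c'')_+\le n\beta$. Since $\Delta_j\ge0$ and $\psi_\tau(y+z)\le4\psi_\tau(y)+4\psi_\tau(z)$, we get
$$\mathbf E_{x_t}\psi_{n\beta}(\Delta_j-c)=O(L\beta).$$
By Lemma 4, the bank either abstains at $x_t$ or has error $O(L\beta)$ there. Consequently, if no required bank abstains, (4) yields
$$1-\sum_{\text{required banks}}(\text{estimate at }x_t)\le\mathbf E_{x_t}Y_{k_{t+1}}+C_0L^2\beta. \tag{11}$$

The index $j$ is determined both by the $\ell$-block and by the $(\ell+1)$-block of $t$. By (9), only $O(L^3w^2e/(n\beta^2))$ banks with parameter $n$ are ever required. Each of them abstains at $O(LRn)$ good steps.

*Step 5: counting.* Call $t\in\mathcal T$ *exceptional* in either of two cases:

- a bank required at $t$ abstains at $x_t$;
- $t$ is an update step, and a bank required at $t$ was created or received a label during steps $t',\dots,t$, where $t'$ is the preceding update step.

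Initialization counts as an update at step 0. Each creation or abstention of a bank accounts for at most three exceptional steps. Summing over $n$ and over cells, there are at most $C_0L^5Ne/\beta^2$ exceptional steps.

Let $t$ be an update step that is not exceptional. Its required banks had their present predictors at step $t'$, and their indices satisfy $j\le k_t-1$. The integers $k$ with $j\in\operatorname{path}(k)$ form an interval starting at $j$, so these indices also lie in $\operatorname{path}(k_t-1)$. Hence $Q_{k_t}(x_t)$ is at most the left side of (11), and $\rho_t\le C_0L^2\beta$. (If $t'=0$, no bank is required, and that left side equals 1.)

On the other hand, every good update step has $\rho_t>\theta\ge C_0L^2\eta$, because $U(x_t)\ge\mathbf E_{x_t}Y_{k_{t+1}}$. Taking $\beta=\eta$ and $e=1$ shows that there are at most $C_0L^5N/\eta^2$ good update steps. By (6), the condition $k<2^L-1$ never prevents an update at a good step.

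Finally, if $t\in\mathcal T$ is neither exceptional nor an update step, then $Q_{k_t}(x_t)\le U(x_t)+\theta$, and (11) gives $\rho_t\le\theta+C_0L^2\beta$. □

**Corollary 1** *For every $\nu\in(0,1]$,*
$$\sum_{\text{good }t}(\rho_t-2\theta-\nu e_t)_+=O(L^{10}N/\nu).$$

*Proof* Put $B=C_0L^2$. For a positive term, (6) provides a dyadic $\beta\in[\eta,1]$ with $B\beta<\rho_t-\theta\le2B\beta$. The term is at most $2B\beta$, and $e_t\le\min\{1,2B\beta/\nu\}$. By Theorem 1, the terms with a given $\beta$ sum to $O(B^2L^5N/\nu)$. There are $O(L)$ values of $\beta$. □

It remains to show that the fluctuations have a small discounted sum, however long the horizon is.

**Theorem 2** *Let $\theta=\epsilon_0/(8H)$ and assume (6). Choose $\delta_0$ so that the maximal number of learners times $\delta_0$ is at most $\epsilon_0\delta/8$. With probability at least $1-\delta$, the sample complexity of exploration of KWIK-Drop is*
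$$O\Big(\frac{\kappa NL^{12}}{\epsilon_0^2}\log\frac2\delta\Big).$$

*Proof* Let $T$ be the first step that is not good, with $T=\infty$ if there is none. A union bound gives $\Pr(T<\infty)\le\epsilon_0\delta/8$. By Doob's maximal inequality, with probability at least $1-\delta/2$ we have $\Pr_t(T<\infty)\le\epsilon_0/4$ for all $t$. On this event every step is good.

Let $v_i=V_{k_i}(s_i)$, so that $\rho_i=v_i-\mathbf E_i[r_i+\gamma_iv_{i+1}]$. For a good step $t$, telescoping gives
$$W_t:=\mathbf E_t\sum_{i=t}^{T-1}\Gamma_{t,i}\rho_i=v_t-\mathbf E_t\Big[\sum_{i=t}^{T-1}\Gamma_{t,i}r_i+\Gamma_{t,T}v_T\Big],$$
where the last term is zero if $T=\infty$. Hence $W_t\le1$, and by Theorem 1(I),
$$V^*(s_t)-V_t^{\mathcal A}\le W_t+{\Pr}_t(T<\infty).$$

Fix a level $\ell$. Put $V_0\equiv1$ and $z_i=V_{k_i^{(\ell)}}(s_i)-V_{k_i}(s_i)\in[0,1]$. At a good step $i$,
$$m_i^\ell\le z_i+\rho_i\qquad\text{and}\qquad Z_i^\ell(o_i)\ge\gamma_iz_{i+1}.$$
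The first inequality holds because $\mathbf E_{x_i}Y_{k_{i+1}^{(\ell)}}\le\mathbf E_{x_i}Y_{k_i^{(\ell)}}\le V_{k_i^{(\ell)}}(s_i)$. The second is an equality unless $k_{i+1}^{(\ell)}=0$, in which case it follows from $r+\gamma\le1$.

Let $\phi(z)=\int_0^z\ln\frac2{u+\eta}\,du$. On $[0,1]$ this function is concave, with $\phi(0)=0$ and $0\le\phi'\le L$. Since $\phi''(z)=-1/(z+\eta)$,
$$\phi(z)\le\phi(m)+\phi'(m)(z-m)-\frac{(z-m)^2}{2(z+m+\eta)}.$$
Using also $\phi(\gamma z)\ge\gamma\phi(z)$, we obtain
$$\tfrac12e_i^\ell\le\phi(m_i^\ell)-\mathbf E_{x_i}\phi(Z_i^\ell)\le\phi(z_i)-\mathbf E_i[\gamma_i\phi(z_{i+1})]+L\rho_i.$$
Multiply by $\Gamma_{t,i}$ and sum over $t\le i<T$. The right side has conditional expectation at most $\phi(z_t)+LW_t\le2L$. As $e_i^0=0$, summing over levels gives
$$\mathbf E_t\sum_{i=t}^{T-1}\Gamma_{t,i}e_i\le4L^2.$$

Now put $\nu=\epsilon_0/(16L^2)$ and $\chi_i=\mathbf 1\{i<T\}(\rho_i-2\theta-\nu e_i)_+$. Since $\sum_{i\ge t}\Gamma_{t,i}\le H$,
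$$W_t\le\epsilon_0/2+\mathbf E_t\sum_{i\ge t}\Gamma_{t,i}\chi_i.$$
Call a checkpoint *marked* if the last expectation exceeds $\epsilon_0/4$. On the event of the first paragraph, every checkpoint counted by the sample complexity is marked.

By (3) and Corollary 1, conditionally on the history at any step, the expected number of marked checkpoints from that step on is at most a deterministic number
$$M=O\Big(\frac{\kappa L^{10}N}{\nu\epsilon_0}\Big)=O\Big(\frac{\kappa L^{12}N}{\epsilon_0^2}\Big).$$
Apply Markov's inequality at the start of each successive batch of $\lceil2M\rceil$ marked checkpoints. More than $j\lceil2M\rceil$ of them occur with probability at most $2^{-j}$. Take $j=\lceil\log_2(2/\delta)\rceil$. □

### 3.3 Finite-horizon and discounted RL

We can now state the main result in terms of $\mathcal A_0$ alone. In an $H$-horizon MDP, backups are restricted to one stage at a time and the sample complexity counts episodes. In a discounted MDP, $H=1/(1-\gamma)$ and it counts timesteps.

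**Theorem 3** *Let Assumption 1 hold, and let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. KWIK-Drop can be run in polynomial time per step, with $\eta=\tilde\Theta(\epsilon/H^2)$, so that the following bounds hold with probability at least $1-\delta$ in either setting.*

I. *Suppose $\mathcal F$ contains the multiples of the backup of every $[0,1]$-valued function, and $\zeta(\alpha,\delta)=\tilde O(D/\alpha^2)$. Then the sample complexity of exploration is*
$$\tilde O\big(D^{7/2}H^3/\epsilon^2\big).$$

II. *Suppose $\mathcal A_0$ is tolerant, every such backup is within $\eta/8$ of a member of $\mathcal F$, and $\alpha\zeta(\alpha,\delta)$ is nonincreasing in $\alpha$. Then the sample complexity of exploration is*
$$\tilde O\big(w^2\,(H/\epsilon)\,\zeta(\eta/8,\delta_0)\big),$$
*where $w$ is a common spanning bound for the cells and $\log(1/\delta_0)=\tilde O(1)$. One may always take $w=\eta\,\zeta(\eta/8,\delta_0)$.*

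*Proof* Use one cell per stage in the finite-horizon case and a single cell in the discounted case. Either way $\kappa N=Hw^2R$, so the bound of Theorem 2 is $O(w^2RH^3\epsilon^{-2}L^{12}\log(2/\delta))$. By Proposition 1 and Lemma 2, in part I we have $R=\tilde O(D^{3/2})$ and $w=\tilde O(D)$. In part II we have $R=(\eta/8)\zeta(\eta/8,\delta_0)$ and the stated $w$.

It remains to choose the parameters. Given $L$, let $\eta$ be the largest dyadic number at most $\theta/(C_0L^2)$. There are $O(H2^LL^2)$ relative learners, so $\delta_0$ can be chosen with $\log(1/\delta_0)=O(L+\log(H/(\epsilon_0\delta)))$. Then $N/\eta^2$ is polynomial in $L$ and the problem parameters. Hence (6) holds for an $L$ logarithmic in those parameters, and $2^L$ is polynomial. □

Part II is the closest analogue of the theorem in [11]. It replaces the factor $H^3/\epsilon$ by $w^2H/\epsilon$. It also relaxes both the regression accuracy and the permitted approximation error from order $\epsilon/H^3$ to $\tilde\Theta(\epsilon/H^2)$.

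The exponents of $H$ and $\epsilon$ in part I are optimal. A finite MDP satisfies its hypotheses with $D=|S||A|$, taking $\mathcal F$ to be all functions. For small $\epsilon$ and $\delta$, finite MDPs require $\Omega(|S||A|H^3/\epsilon^2)$ timesteps in the discounted case [10], and that many episodes when the dynamics depend on the stage [3]. The linear dependence on $N$ in Theorem 2 is also tight up to logarithms. Indeed, a cell consisting of one state–action pair has $w=1$, and $R=O(\log(2/\delta_0))$ by Bernstein's inequality.

Base learners with the rate needed in part I can be obtained by abstaining whenever a confidence interval is wider than $\alpha$. For linear functions of $d$ features, the ellipsoids of [1] give $D=\tilde O(d^2)$. The confidence sets of [14] play the same role for classes whose eluder dimension and metric entropy grow logarithmically with the precision.

## 4 A counterexample to REKWIRE

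REKWIRE takes an action with unknown value whenever one exists, and otherwise acts greedily. It passes a transition to the learner of the preceding stage only if all actions at the next state are known. The following example shows the effect of that rule.

Let $H=2$, with actions $a$ and $b$. The second-stage states are $u,v_1,\dots,v_{320}$. Both actions pay 0 at $u$ and 1 at each $v_i$. At the start state:

- action $a$ pays 0, and leads to $u$ with probability $1/2$ and otherwise to a uniformly random $v_i$;
- action $b$ pays $1/4$ and leads to $u$.

Thus $a$ has value $1/2$ and $b$ has value $1/4$. Use indicator features and the class of all tables, so that there is no approximation error. Let the base learner abstain at a pair until it has $m$ labels for it, and then predict their average. For suitable $m$ this learner meets the requirements of [11].

**Proposition 2** *For every $m\ge1$, with probability at least $0.9$, REKWIRE chooses $b$ at the start state in all but finitely many episodes.*

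*Proof* A second-stage state becomes known after exactly $2m$ visits. So the first-stage learner has $m$ labels for $a$ no later than the time at which $a$ has led to $u$ on $3m$ occasions. In an independent sequence of outcomes of $a$, the probability that some $v_i$ appears $2m$ times before $u$ appears $3m$ times is at most
$$320\binom{5m-1}{2m}321^{-2m}\le320\,(32/321^2)^m<0.1.$$
Outside this event, all $m$ labels for $a$ come from $u$ and equal zero. The estimates for $a$ and $b$ become $0$ and $1/4$, and $a$ is never tried again at the start state. □

KWIK-Drop avoids this bias because whether a relative learner receives a label is decided before the outcome is drawn. The subsampling inside Proposition 1 does depend on the label, but its effect is accounted for there.

## 5 Related work

The closest work is [11], whose problem formulation we follow. KWIK-Rmax [12] and its agnostic version [17] reduce RL to KWIK learning of the transition model, and they need a planner for the learned model. Our use of cells is the input-partition construction of [12].

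For general value classes, Wang, Salakhutdinov and Yang [18] analyze least-squares value iteration under closure for all bounded value functions. Our closure condition is of the same kind, though it also covers functions of the reward and, in Theorem 3(I), multiples. VOQL [2] and the algorithm of Zhao, He and Gu [21] have the optimal leading dependence on $H$ in episodic problems, and a better leading dependence on the class than ours. They use weighted least squares with a bonus oracle, and their bounds have lower-order terms with higher powers of $H$.

For linear MDPs [7], Moulin, Neu and Viano [13] give an efficient algorithm for discounted problems with rate $\epsilon^{-2}$. Zhang, Lee, Chen and Du [19] obtain horizon-free regret in time-homogeneous episodic linear MDPs, with an algorithm that is not computationally efficient. Fan [4] gives a polynomial-time algorithm under the weaker assumption of linear Bellman completeness, with episode complexity proportional to $H^{13}$. Our theorem does not cover that setting.

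For finite discounted MDPs, Lattimore and Hutter [10] obtain cubic dependence on $H$ with an extra factor of $|S|$. Zhang, Zhou and Ji [20] remove that factor for sufficiently small $\epsilon$. A recent paper [22] gives a model-free bound of $\tilde O(|S||A|H^3/\epsilon^2)$ for the different task of computing a uniformly near-optimal policy from samples.

Several ingredients have precedents:

- Decreasing optimistic values with a threshold for updates come from delayed Q-learning [16].
- Estimating differences of value functions is the basis of variance-reduced value iteration [15, 8] and of the reference-advantage method used in [20]. The latter paper also passes from clipped residuals to sample complexity.
- Identity (4) is Fenwick's decomposition of prefix sums [5].
- The entropy argument is a variant of the total variance argument used in [10].
- Definition 4 is related to the eluder dimension [14], and (7) to the bound on the variation of value functions in [19].
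- Subsampling with a pilot estimate, as in Proposition 1, is related to local case-control sampling [6].

## 6 Discussions and conclusions

We have shown that using a KWIK regression algorithm as a black box costs only logarithmic factors in the horizon and the accuracy, compared with what is possible in finite MDPs. One reduction handles both episodic problems and discounted problems without resets, and the base learner needs no tolerance to approximation error.

The result has limits. We do not know whether any model-free reduction achieves the linear dependence on $\zeta$ stated in [11]. Of the exponent $7/2$ in Theorem 3, two units come from the spanning bound and one half from Proposition 1. Closure under all bounded backups is also restrictive. The algorithm learns only the events (5), so a weaker condition may suffice. Finally, the logarithmic factors and the number of stored predictors are large, and we make no claim of practical efficiency.

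## Appendix: Lemmas

**Lemma 1** *Run $\mathcal A_0$ with parameters $\alpha,\delta$, and let $z\ge\zeta(\alpha,\delta)$ and $f\in\mathcal F$. Suppose the labels lie in $\{-1,1\}$. Suppose also that, at every labeled input $x$, both $f(x)$ and the conditional mean of the label lie in $[-1/2,1/2]$ and differ by at most $z^{-1/2}$. Then the conclusions of Definition 2 hold for $f$ with probability at least $1-2\sqrt\delta$.*

*Proof* Failure is determined by the first $\lfloor z\rfloor$ labeled examples and by whether a further one is requested. Let $P$ be the law of this transcript, allowing the run to end early. Let $P'$ use the same conditional laws for inputs, but labels of mean exactly $f(x)$. Under $P'$, failure has probability at most $\delta$.

Conditionally on the transcript so far and the next input, the two label laws have $\chi^2$-divergence at most $z^{-1}/(1-f(x)^2)\le4/(3z)$. Hence
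$$\mathbf E_{P'}(dP/dP')^2\le(1+4/(3z))^z<4.$$
The claim follows from the Cauchy–Schwarz inequality. □

**Lemma 2** *Let $\delta<1/2$. Under the closure condition of Theorem 3(I), $2\zeta(1/4,\delta)$ is a spanning bound. Under the hypotheses of Theorem 3(II), $\eta\,\zeta(\eta/8,\delta)$ is a spanning bound.*

*Proof* For the first claim, run $\mathcal A_0$ with accuracy $1/4$ on $x_1,\dots,x_m$, with all labels zero. This run is deterministic and has target $0\in\mathcal F$. So it abstains on a set $J$ of at most $\zeta(1/4,\delta)$ indices and predicts at most $1/4$ at the others. Put $\omega_j=2$ for $j\in J$ and $\omega_j=0$ otherwise.

Given $g$ and $k$, let $M=\max_{j\le k}\mathbf E_{x_j}g$. If the inequality of Definition 4 fails, then $M>\eta/2$ and
$$\sum_{j\in J,\ j\le k}\mathbf E_{x_j}g<M/2.$$
Rerun $\mathcal A_0$ on $x_1,\dots,x_k$ with Bernoulli labels of mean $\mathbf E_{x_j}g/M$. This target is realizable, since $1/M\le\eta^{-2}$. With probability greater than $1/2$, all requested labels are zero. The maximizing index is not in $J$, so the learner then predicts at most $1/4$ where the target is 1. This contradicts admissibility.

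For the second claim, use accuracy $\eta/8$ and zero labels, and repeat each $x_j$ until the learner makes a prediction. That prediction is at most $\eta/4$. Let $n_j$ be the number of abstentions at index $j$, and put $\omega_j=\eta n_j$. Given $g$ and $k$, let
$$M=\max\Big\{1,\ 2\sum_{j\le k}n_j\mathbf E_{x_j}g\Big\}.$$
With Bernoulli labels of mean $\mathbf E_x(g/M)$, the same transcript occurs through index $k$ with probability at least $1/2$. Tolerance therefore gives $\mathbf E_{x_k}g/M\le\eta/2$, which implies the required inequality. □

**Lemma 3** *Let $x_1,\dots,x_m$ lie in a cell with spanning bound $w$, and let $g_1,\dots,g_m$ be $[0,1]$-valued. Suppose that $\mathbf E_{x_j}g_j\ge q\ge\eta$ and $\sum_{k>j}\mathbf E_{x_j}g_k\le M$ for all $j$. Then $m\le2w(1+M/q)$.*

*Proof* Scale each $g_j$ down so that $\mathbf E_{x_j}g_j=q$. Apply Definition 4 to each pair $(x_k,g_k)$ and sum:
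$$mq\le m\eta/2+\sum_j\omega_j\sum_{k\ge j}\mathbf E_{x_j}g_k\le mq/2+w(q+M).\qquad\square$$

**Lemma 4** *Consider a bank with parameter $n$ for a drop $\Delta$. Suppose it does not abstain at $x$ and its predictions satisfy (1). Then the estimate $\hat\Delta$ in (12) below satisfies, for all $c\in[0,1]$ and $\beta\ge\eta$,*
$$0\le\mathbf E_x\Delta-\hat\Delta=O\big(L\beta+c/n+\mathbf E_x\psi_{n\beta}(\Delta-c)\big),$$
*where $\psi_\tau(z)=\min\{z^2/\tau,|z|\}$.*

*Proof* For an event $B$ of the form (5), let $\underline p(B)$ and $\overline p(B)$ be the least and greatest probabilities consistent with its prediction under (1). They enclose $\mu=P_x(B)$. Any consistent $p$ satisfies
$$|p-\mu|\le2\sqrt{\mu/n}+\sqrt{|p-\mu|/n}+2/n+2\eta,$$
and hence $|p-\mu|\le4\sqrt{\mu/n}+5/n+4\eta$.

Fix $c$. For dyadic $b\in[\eta,1]$, put $a_b=b\max\{0,\lfloor c/b\rfloor-1\}$. Let $\Pi_b(z)$ be the number in $[a_b,a_b+4b)$ congruent to $z$ modulo $4b$. For $z\in[0,1]$ we have $\Pi_1(z)=z$, and $\Pi_b(z)=z$ whenever $|z-c|\le b$.

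For $b\le1/2$ we have $0\le a_b-a_{2b}\le2b$. So $\Pi_{2b}(z)-\Pi_b(z)$ lies in $\{-4b,0,4b\}$, and it depends only on $\lfloor z/b\rfloor\bmod8$. Let $B_b^+$ and $B_b^-$ be the events that this difference equals $4b$ and $-4b$ at $z=\Delta$. Both have the form (5), and both have probability at most $p_b=P_x(|\Delta-c|>b)$. If $b>c/2$, then $a_b=a_{2b}=0$ and $B_b^-$ is empty. Telescoping gives
$$\Delta=\Pi_\eta(\Delta)+\sum_b4b\,\big(\mathbf 1_{B_b^+}-\mathbf 1_{B_b^-}\big),$$
where $b$ ranges over the dyadic numbers in $[\eta,1/2]$. Define
$$\hat\Delta=\max_{c\in[0,1]}\Big\{a_\eta+\sum_b4b\,\underline p(B_b^+)-\sum_{b\le c/2}4b\,\overline p(B_b^-)\Big\}. \tag{12}$$
The expression in braces depends on $c$ only through $\lfloor c/\eta\rfloor$, so the maximum is over $1+1/\eta$ cases. Each is at most $\mathbf E_x\Delta$.

We bound the error for the given $c$, with $\tau=n\beta$. Replacing $\Pi_\eta(\Delta)$ by $a_\eta$ loses at most $4\eta$. A scale $b\le\tau$ contributes
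$$O\big(b\sqrt{p_b/n}+b/n+\eta\big)=O\big(b^2p_b/\tau+\beta\big).$$
At a scale $b>\tau$, the positive term contributes at most $4bp_b$, since $\underline p\ge0$. The negative term occurs only if $b\le c/2$, and contributes $O(bp_b+b/n+\beta)$. The total is therefore
$$O\Big(L\beta+c/n+\sum_b\psi_\tau(b)\,p_b\Big).$$
Finally, $\psi_\tau(2b)\ge2\psi_\tau(b)$ implies $\sum_b\psi_\tau(b)p_b\le2\,\mathbf E_x\psi_\tau(\Delta-c)$. □
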